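# Optimal Greedy-Type Approximation in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate an element $f$ of the closed convex hull of a bounded dictionary $\mathcal D$ by methods that use the selection step of the incremental algorithm: a functional $F$ is chosen, and any $\varphi\in\mathcal D$ with $F(\varphi-f)\ge-\varepsilon$ is accepted. The worst-case error of such a method is bounded from below in terms of numbers $\beta_n(\mathcal D)$, which measure how well $n$ elements of $\mathcal D$ can imitate the basis of $\ell_1^n$. We prove that this bound gives the right order whenever $\beta_n(\mathcal D)\asymp n^{-r}\ln^b(n+1)$ with $r>1$. No assumption on the real Banach space is needed. In particular, every entropy rate $m^{-r}$, $r>1$, is attained by a greedy-type algorithm. The characterization fails for $r=1$.

A second algorithm treats slower rates. For every dictionary in the unit ball of $\ell_\infty^N$ we obtain the error $Cm^{-1/2}(\ln(1+N/m))^{1/2}$ after $m$ steps.

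We count selection steps, not arithmetic operations. In the general theorem the functionals depend on $\mathcal D$, and we show that this cannot be avoided.

*AMS classification:* 41A65, 41A46, 46B20, 52A23.

*Key words and phrases:* Greedy algorithms, Banach spaces, Entropy numbers, Wills functional, Uniform norm.

## 1. Introduction

In [22] Temlyakov put forward greedy algorithms as a deterministic replacement for nonconstructive arguments in approximation theory. His general theorems concern uniformly smooth spaces, and the rates they give are determined by the modulus of smoothness. The uniform norm required a separate construction, which relied on special properties of the dictionary. In this paper we ask what greedy selection can achieve for a given dictionary in an arbitrary Banach space.

Let $X$ be a real Banach space. By a dictionary we mean any nonempty bounded set $\mathcal D\subset X$, and $\mathcal A_1(\mathcal D)$ denotes its closed convex hull. We keep the selection step of the Incremental Algorithm of [22] (see also [5]), and leave the choice of the functional free.

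**Greedy Scheme with Tolerance $\varepsilon>0$.** Let $f\in\mathcal A_1(\mathcal D)$. For $j=1,2,\dots$:

(1) A rule produces $F_j\in X^*$ with $\|F_j\|\le1$. The rule may use $X$, $\mathcal D$, $f$, $\varepsilon$ and $\varphi_1,\dots,\varphi_{j-1}$.

(2) $\varphi_j$ is an arbitrary element of $\mathcal D$ such that
$$F_j(\varphi_j-f)\ge-\varepsilon. \tag{1.1}$$

(3) $G_j$ is a best approximant to $f$ from $\operatorname{conv}\{\varphi_1,\dots,\varphi_j\}$.

Condition (1.1) can always be met. Our estimates must hold for every realization of step (2), so a rule cannot simply pick the elements it prefers. Let $\gamma_m(\mathcal D)$ be the infimum of those $\delta$ for which every $f\in\mathcal A_1(\mathcal D)$ admits a tolerance and a rule that guarantee $\|f-G_m\|\le\delta$.

Denote
$$\beta_n(\mathcal D):=\sup_{g_1,\dots,g_n\in\mathcal D}\ \min_{|a_1|+\dots+|a_n|=1}\Big\|\sum_{i=1}^na_ig_i\Big\|.$$
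Let $e_n(\mathcal D)$ be the $n$th entropy number of $\mathcal A_1(\mathcal D\cup-\mathcal D)$, that is, the infimum of the radii for which $2^n$ balls cover this set. It is elementary (see Section 6) that
$$\gamma_m(\mathcal D)\ge\tfrac12\beta_{2m}(\mathcal D),\qquad \beta_n(\mathcal D)\le6e_n(\mathcal D). \tag{1.2}$$

Known upper estimates depend on the geometry of $X$. In a Hilbert space, Siegel and Xu [20] proved that the Orthogonal Greedy Algorithm attains the entropy rates $m^{-r}$, $r>1/2$. Li [11] obtained an entropy estimate for the Weak Chebyshev Greedy Algorithm (WCGA) with an extra factor involving Banach–Mazur distances. In $L_p$, $2<p<\infty$, that factor is $m^{1/2-1/p}$, and Li and Zhang [12] reduced it to $(\ln m)^{1-2/p}$.

In the dual language of convex minimization, $\beta_n$ is the inverse function of the fat-shattering dimension. This dimension gives lower bounds for oracle complexity [21]. The general upper bounds of [2] involve the sequential fat-shattering dimension, which can be much larger.

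Our main result says that for rates of higher power order than $1/m$ the geometry of $X$ plays no role. We call a positive nonincreasing sequence $\omega$ a *fast majorant* if, for some $A\ge2$ and $r>1$,
$$\omega(n)\le A\omega(2n),\qquad \omega(k)\le A(n/k)^r\omega(n),\qquad k\ge n\ge1. \tag{1.3}$$
Each sequence $n^{-s}\ln^b(n+1)$ with $s>1$, $b\in\mathbb R$, is equivalent to a fast majorant.

**Theorem 1.1.** *Let $X$ be any real Banach space and let $\omega$ be a fast majorant. If $\beta_n(\mathcal D)\le\omega(n)$ for all $n$, then*
$$\gamma_m(\mathcal D)\le C(A,r)\,\omega(m),\qquad m=1,2,\dots.$$
*This estimate is realized with a tolerance of order $\omega(m)$.*

Together with (1.2) this gives the following.

**Corollary 1.1.** *Let $r>1$. In every real Banach space:*

(a) *$\gamma_m(\mathcal D)=O(m^{-r})$ if and only if $\beta_n(\mathcal D)=O(n^{-r})$;*

(b) *if $\beta_n(\mathcal D)\asymp n^{-r}\ln^b(n+1)$, then $\gamma_m(\mathcal D)\asymp\beta_m(\mathcal D)$;*

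(c) *if $e_n(\mathcal D)=O(n^{-r}\ln^b(n+1))$, then $\gamma_m(\mathcal D)=O(m^{-r}\ln^b(m+1))$.*

The restriction $r>1$ in Theorem 1.1 is necessary. In Section 6 we give a dictionary with $\beta_n\le2/n$ and $\gamma_m\ge1/2$ for all $m$. We also show there that, in $L_\infty$, a rule which does not use $\mathcal D$ can be forced to lose a factor of order $m$.

We now turn to the uniform norm. The inequality of DeVore and Temlyakov [4] bounds the error of $m$-term uniform approximation of a trigonometric polynomial of order $N$ by $Cm^{-1/2}(\ln(1+N/m))^{1/2}$ times the $\ell_1$-norm of its coefficients. The constructive proof in [22] uses orthogonality and de La Vallée Poussin operators. We show that greedy selection gives this rate for any uniformly bounded dictionary on $N$ points.

**Theorem 1.2.** *For every dictionary $\mathcal D$ in the unit ball $B_\infty^N$ of $\ell_\infty^N$ and every $m$,*
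$$\gamma_m(\mathcal D)\le Cm^{-1/2}(\ln(1+N/m))^{1/2},$$
*and the rule does not depend on $\mathcal D$. For $m\le cN$,*
$$\gamma_m(B_\infty^N)\asymp\min\{1,\ m^{-1/2}(\ln(1+N/m))^{1/2}\}.$$
*All constants are absolute.*

The uniform norm of trigonometric polynomials of order $N$ is equivalent to the maximum over $CN$ points. Thus the upper estimate applies to any uniformly bounded dictionary of such polynomials.

The existence of approximants with the error of Theorem 1.2 is known from discrepancy theory [7], [18]. The new point is that $m$ selections suffice. Multiplicative weights, like the $L_p$ method with $p\asymp\ln N$, give $\ln N$ in place of $\ln(1+N/m)$. The method of [7] makes more than $m$ selections and then discards some of them. Related lower estimates, for $m$ at most a small power of $N$, are in [9].

For general slow rates we use the dual entropy. Let $N^*(t)$ be the least number of balls of radius $t$, in the seminorm $\sup_{g\in\mathcal D}|F(g)|$, that cover the unit ball $B_{X^*}$.

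**Theorem 1.3.** *Let $r>0$, $r\ne1$. If $\ln N^*(t)\le t^{-1/r}$ for all $t>0$, then $\gamma_m(\mathcal D)\le C(r)m^{-r}$.*

If $X$ is $K$-convex, the duality theorem of [1] shows that $e_n(\mathcal D)=O(n^{-r})$ implies $\ln N^*(t)=O(t^{-1/r})$. So in such spaces, which include $L_p$ for $1<p<\infty$, all entropy rates $m^{-r}$ with $r\ne1$ are attained. We make no claim about the WCGA itself, or about the cost of computing our functionals.

Let us indicate the origin of the tools. Section 2 uses a dimension-free form of the method of centers of gravity [16]. Volumes of neighborhoods of convex sets were used as potentials in contextual search [13], and the Wills functional was related to metric entropy in [15]. The main step is Theorem 3.1, which constructs a Euclidean norm adapted to $\mathcal D$ by a variational argument in the manner of John (compare [6]). The closest earlier results known to us are the Milman–Pisier theorem on volume numbers [17, Chapter 9] and the factorization theorem of [3], which loses a power of the logarithm of the dimension. Theorem 1.1 is proved in Section 4. Section 5 contains the remaining upper estimates and Section 6 the lower ones.

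## 2. The Wills Functional

In this section $K$ is a nonempty compact convex set in an $N$-dimensional Euclidean space with norm $|\cdot|$ and unit ball $B$. We write $N(K,L)$ for the number of translates of $L$ needed to cover $K$. Define
$$W(K):=(2\pi)^{-N/2}\int e^{-V(z)}\,dz,\qquad V(z):=\tfrac12\operatorname{dist}(z,K)^2.$$
The functional $W$ is continuous and increasing in $K$. It equals $1$ on points and $1+\ell/\sqrt{2\pi}$ on segments of length $\ell$. Let $w(K):=\mathbb E\sup_{x\in K}\langle x,\xi\rangle$, where $\xi$ is a standard Gaussian vector. It is known (see [23], [15]) that
$$1+w(K)\le W(K)\le e^{w(K)}. \tag{2.1}$$

Let $\mu_K$ be the probability measure with density proportional to $e^{-V}$. Below, $\mathbb E$ refers to this measure. Let $p=p(z)$ be the point of $K$ nearest to $z$, and let $v:=z-p=\nabla V$. The function $V$ is convex and $v$ is $1$-Lipschitz, so $0\le\nabla^2V\le I$ almost everywhere. Integration by parts gives
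$$\mathbb Ev=0,\qquad \mathbb E\,z\otimes v=I,\qquad \mathbb E\,v\otimes v=\mathbb E\nabla^2V\le I. \tag{2.2}$$
Hence the barycenter $c(K):=\mathbb Ez=\mathbb Ep$ belongs to $K$. Also, the operator
$$M(K):=\mathbb E\,p\otimes v=I-\mathbb E\,v\otimes v$$
is symmetric and satisfies $0\le M(K)\le I$.

**Lemma 2.1.** *Let $K'\subset K$ be nonempty, compact and convex. Suppose that $|u|\le1$ and $\langle u,x-c(K)\rangle\ge3$ for all $x\in K'$. Then $W(K')\le\frac34W(K)$.*

**Proof.** Let $H:=\{z:\langle u,z-c(K)\rangle>0\}$. For a log-concave probability measure, a closed half-space containing the barycenter has measure at least $1/e$ (Grünbaum's inequality, see [14]). Thus $\mu_K(H)\le1-1/e$.

Let $v'$ be the field $v$ of the set $K'$. For $z\notin H$ we have $\langle u,v'(z)\rangle\le-3$. By (2.2) and Chebyshev's inequality, $\mu_{K'}(H)\ge8/9$. Since $K'\subset K$,
$$\tfrac89W(K')\le W(K')\mu_{K'}(H)\le W(K)\mu_K(H)\le(1-1/e)W(K).\qquad\blacksquare$$

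**Lemma 2.2.** *For every symmetric operator $S$,*
$$\frac d{dt}\ln W((I+tS)K)\Big|_{t=0}=\operatorname{tr}(SM(K)). \tag{2.3}$$
*For every $t\ge1$,*
$$\ln W(tK)\le\ln W(K)+(t-1)\operatorname{tr}M(K). \tag{2.4}$$

**Proof.** The nearest point is unique, so $\frac12\min_{x\in K}|z-(I+tS)x|^2$ has derivative $-\langle Sp,v\rangle$ at $t=0$. Dominated convergence gives (2.3).

The function $\operatorname{dist}(z,tK)^2$ is jointly convex in $z$ and $t>0$. By Prékopa's theorem, $\ln W(tK)$ is concave in $t$. Now (2.4) follows from (2.3) with $S=I$. ∎

**Lemma 2.3.** *For every orthogonal projection $\Pi$,*
$$\operatorname{tr}(\Pi M(K))\le\ln W(\Pi K),$$
*where the right side is computed in the range of $\Pi$.*

**Proof.** Let $k$ be the rank of $\Pi$ and write $z=(y,z')$ with $y=\Pi z$. Fix $z'$ and let $\rho(y)$ be the conditional density of $y$ under $\mu_K$. Put
$$J:=\int|\nabla\ln\rho|^2\rho\,dy=\int|\Pi v|^2\rho\,dy.$$
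The Gaussian logarithmic Sobolev inequality [8], written for densities with respect to Lebesgue measure, states that
$$\int\rho\ln\rho\le\frac J2-k-\frac k2\ln2\pi.$$
The relative entropy of $\rho$ with respect to $\mu_{\Pi K}$ is nonnegative, and $\operatorname{dist}(y,\Pi K)\le|\Pi v|$. Therefore
$$\int\rho\ln\rho\ge-\frac J2-\ln W(\Pi K)-\frac k2\ln2\pi.$$
It follows that $k-J\le\ln W(\Pi K)$. The average of $k-J$ over $z'$ is $k-\mathbb E|\Pi v|^2=\operatorname{tr}(\Pi M(K))$. ∎

We need Pisier's theorem on regular ellipsoids [17, Chapter 7].

**Theorem 2.1 [17].** *Let $0<q<2$. For every symmetric convex body $L\subset\mathbb R^k$ there is a centered ellipsoid $\mathcal E$ such that*
$$\max\{N(L,s\mathcal E),\,N(\mathcal E,sL)\}\le\exp(C(q)ks^{-q}),\qquad s\ge1.$$

**Lemma 2.4.** *Let $K$ be a symmetric convex body and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M(K)$. Let $\Pi_k$ be the orthogonal projection onto the span of the first $k$ eigenvectors. If $N(\Pi_kK,RB)\le2^k$, then for each $0<\kappa<1$,*
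$$\lambda_k\le C(\kappa)\big(R/\sqrt k\big)^\kappa.$$

**Proof.** Define $q\in(0,2)$ by $\kappa=2q/(q+2)$. Apply Theorem 2.1 to $L=\Pi_kK$, and let $a_1\ge\dots\ge a_k$ be the semiaxes of $\mathcal E$. We have
$$N(\mathcal E,RB)\le N(\mathcal E,L)N(L,RB)\le C_0^k.$$
Project onto the first $j=[k/2]+1$ axes and compare volumes. This gives $(a_j/R)^j\le C_0^k$, so $a_j\le R_1:=C_0^2R$.

Let $\Pi$ be the orthogonal projection onto the axes numbered $j,\dots,k$. Its rank is at least $k/2$, and
$$N(\Pi K,sR_1B)\le\exp(Cks^{-q}),\qquad s\ge1. \tag{2.5}$$
Since $\lambda_k\le1$, we may assume that $\tau:=R_1/\sqrt k\le1$.

Fix $s\ge1$. By (2.5), $\Pi K$ is a union of at most $\exp(Cks^{-q})$ nonempty convex sets $L_i$, each the intersection of $\Pi K$ with a ball of radius $sR_1$. For $0<u<1$ we have $N(L_i,uR_1B)\le e^{Ck}(3/u)^k$. Dudley's inequality and (2.5) give
$$w(L_i)\le CR_1\int_0^s\big(\ln N(L_i,uR_1B)\big)^{1/2}du\le CR_1\sqrt k\,s^{1-q/2}.$$
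The definition of $W$ implies $W(\Pi K)\le\sum_iW(L_i)$. Hence, by (2.1),
$$\ln W(\Pi K)\le Ck\,(s^{-q}+\tau s^{1-q/2}).$$
For $s=\tau^{-2/(q+2)}$ the right side is $2Ck\tau^\kappa$. Finally, the range of $\Pi$ lies in the range of $\Pi_k$, so Lemma 2.3 yields
$$k\lambda_k/2\le\operatorname{tr}(\Pi M(K))\le\ln W(\Pi K).\qquad\blacksquare$$

## 3. A Euclidean Norm Adapted to the Dictionary

In this section and the next, constants depend only on $A$ and $r$ from (1.3).

**Theorem 3.1.** *Let $\mathcal D$ be a finite set spanning a normed space $E$, and let $K$ be the unit ball of $E^*$. Suppose that $\beta_k(\mathcal D)\le\omega(k)$ for all $k$, where $\omega$ is a fast majorant. Then for every $n$ there is a Euclidean norm $|\cdot|$ on $E$ such that*
$$|g|\le1\quad(g\in\mathcal D),\qquad \ln W(K/\omega(n))\le Cn.$$
*Here $W$ is computed in the dual Euclidean norm.*

The constant does not depend on $\dim E$. For the proof we recall a theorem of Rudelson and Vershynin.

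A class $\mathcal F$ of real functions *$t$-shatters* a finite set $\sigma$ if there is a function $h$ on $\sigma$ with the following property: for each $\sigma'\subset\sigma$, some member of $\mathcal F$ is $\ge h+t$ on $\sigma'$ and $\le h$ on $\sigma\setminus\sigma'$. Let $\operatorname{vc}(\mathcal F,t)$ be the largest size of such a set.

**Theorem 3.2 [19, Theorem 1.3].** *Suppose that, for some $a>1$, we have $\operatorname{vc}(\mathcal F,at)\le\frac12\operatorname{vc}(\mathcal F,t)$ for all $t>0$. Let $\mu$ be a finitely supported probability measure. Then a subset of $\mathcal F$ that is $t$-separated in $L_2(\mu)$ has at most $\exp(C(a)\operatorname{vc}(\mathcal F,ct))$ elements.*

**Lemma 3.1.** *Under the assumptions of Theorem 3.1, regard $K$ as a class of functions on $\mathcal D$. For every probability measure $\mu$ on $\mathcal D$ and every $k\ge1$, the class $K$ is covered by $2^k$ balls of $L_2(\mu)$ of radius $C\omega(k)$.*

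**Proof.** Suppose that $K$ $t$-shatters $g_1,\dots,g_n$. Taking half-differences of functionals, for any signs $s_i$ we find $x\in K$ with $s_ix(g_i)\ge t/2$ for all $i$. Hence $\beta_n\ge t/2$, and so
$$\operatorname{vc}(K,t)\le U(t):=\#\{i:2\omega(i)\ge t\}.$$
By (1.3), $U(A^2t)\le U(t)/4$.

Let $\mathcal F$ consist of the functions on the disjoint union $\mathcal D\sqcup\mathbb N$ that agree on $\mathcal D$ with a member of $K$ and take at each $i\in\mathbb N$ any value from $[0,2\omega(i)]$. Then $U(t)\le\operatorname{vc}(\mathcal F,t)\le2U(t)$, so Theorem 3.2 applies with $a=A^2$. Thus $K$ is covered by $\exp(C_1U(ct))$ balls of radius $t$.

Take $i=[k\ln2/C_1]+1$ and $t=3\omega(i)/c$. Then $U(ct)\le i-1$, and $t\le C\omega(k)$ by (1.3). ∎

**Proof of Theorem 3.1.** Identify $E$ and $E^*$ with $\mathbb R^N$. For $\varepsilon>0$ put
$$\Psi(\varepsilon):=\min\{\ln W(TK/\varepsilon):\ T\text{ invertible},\ |(T^*)^{-1}g|\le1\text{ for all }g\in\mathcal D\}.$$
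The constraints bound $\|T^{-1}\|$, and $W(TK/\varepsilon)\to\infty$ as $\|T\|\to\infty$. So the minimum is attained. The function $\Psi$ is nonincreasing and tends to $0$ as $\varepsilon\to\infty$. We must prove that $\Psi(\omega(n))\le Cn$.

*Step 1.* Fix $\varepsilon$. After a change of coordinates we may assume that $T=I$ is a minimizer. Put $M:=M(K/\varepsilon)$ and $\nu=\nu(\varepsilon):=\operatorname{tr}M$. We claim that
$$M=\sum_{g\in\mathcal D,\ |g|=1}b_g\,g\otimes g,\qquad b_g\ge0. \tag{3.1}$$
Otherwise we can separate $M$ from the closed cone on the right. This gives a symmetric $S$ with $\operatorname{tr}(SM)<0$ and $\langle Sg,g\rangle\ge0$ for all $g\in\mathcal D$ with $|g|=1$. Adding a small multiple of $I$ to $S$, we make the latter inequalities strict. For small $t>0$ the operator $I+tS$ then satisfies the constraints, and by (2.3) it gives a smaller value of $W$. This contradiction proves (3.1). Taking traces, we get $\sum b_g=\nu$.

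*Step 2.* Let $\lambda_k$ be the $k$th eigenvalue of $M$, and suppose that $\lambda_k>0$. Let $\mu$ have weights $b_g/\nu$. With $\Pi_k$ as in Lemma 2.4, we obtain from (3.1)
$$\lambda_k|\Pi_kx|^2\le\langle Mx,x\rangle=\nu\|x\|_{L_2(\mu)}^2.$$
By Lemma 3.1, the set $\Pi_k(K/\varepsilon)$ is covered by $2^k$ Euclidean balls of radius
$$R=C(\nu/\lambda_k)^{1/2}\omega(k)/\varepsilon.$$
Apply Lemma 2.4 and solve the resulting inequality for $\lambda_k$. We get
$$\lambda_k\le C\left(\Big(\frac\nu k\Big)^{1/2}\frac{\omega(k)}\varepsilon\right)^{\theta},\qquad \frac1\theta=\frac1\kappa+\frac12. \tag{3.2}$$
This is also true when $\lambda_k=0$. As $\kappa\to1$ we have $\theta\to2/3$. Since $r>1$, we can fix $\kappa$ so that
$$\theta\,(r+\tfrac12)>1. \tag{3.3}$$

*Step 3.* Let $\varepsilon=\omega(n)$. We use $\lambda_k\le1$ for $k\le n$, and (3.2) with (1.3) for $k>n$. By (3.3),
$$\nu\le n+C(\nu/n)^{\theta/2}\sum_{k>n}(n/k)^{\theta(r+1/2)}\le n+Cn(\nu/n)^{\theta/2}.$$
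Since $\theta/2<1$, this implies
$$\nu(\omega(n))\le Cn. \tag{3.4}$$
Now let $\varepsilon=t\omega(1)$ with $t\ge1$. Summing (3.2) over all $k$ gives $\nu\le C\nu^{\theta/2}t^{-\theta}$. Hence
$$\nu(t\omega(1))\le Ct^{-\theta}. \tag{3.5}$$

*Step 4.* Put $\varepsilon_i:=\omega(2^i)$ for $i\ge0$ and $\varepsilon_i:=2^{-i}\omega(1)$ for $i<0$. Then $1\le\varepsilon_i/\varepsilon_{i+1}\le A$. Use the minimizer for $\varepsilon_i$ as a competitor for $\varepsilon_{i+1}$. By (2.4),
$$\Psi(\varepsilon_{i+1})\le\Psi(\varepsilon_i)+A\,\nu(\varepsilon_i).$$
Summing over $-\infty<i<l$ and using (3.4) and (3.5), we get $\Psi(\omega(2^l))\le C2^l$ for $l\ge0$. The case of general $n$ follows by monotonicity. ∎

**Corollary 3.1.** *If a dictionary in a Banach space satisfies $\beta_k(\mathcal D)\le\omega(k)$ for all $k$, with a fast majorant $\omega$, then it is totally bounded.*

**Proof.** Apply Theorem 3.1 with $n=1$ to a finite subset of $\mathcal D$. By (2.1), $w(K)\le C\omega(1)$. The dual Sudakov inequality [10, Section 3.3] says that the Euclidean unit ball of $E$ is covered by $\exp(Cw(K)^2/\delta^2)$ balls of $E$ of radius $\delta$. This bound does not depend on the finite subset. ∎

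## 4. Rate of Approximation of the Barycentric Greedy Algorithm

Let $\mathcal S\subset\mathcal D$ be a finite $\varepsilon$-net of $\mathcal D$. Put $E:=\operatorname{span}\mathcal S$ and let $K_0$ be the unit ball of $E^*$. Fix a Euclidean norm on $E$ with $|g|\le1$ on $\mathcal S$.

For $\varphi\in\mathcal D$ let $\varphi'$ be a nearest element of $\mathcal S$. For $f\in\mathcal A_1(\mathcal D)$ choose $f'\in\operatorname{conv}\mathcal S$ with $\|f-f'\|\le\varepsilon$.

**Barycentric Greedy Algorithm (BGA).** For $j=1,2,\dots$, while $K_{j-1}\ne\emptyset$:

(1) Put $x_j:=\varepsilon\,c(K_{j-1}/\varepsilon)\in K_{j-1}$, and let $F_j$ be a norm-preserving extension of $x_j$ to $X$.

(2) Take any $\varphi_j\in\mathcal D$ satisfying (1.1), and define $G_j$ as in the Greedy Scheme.

(3) Put $K_j:=\{x\in K_{j-1}:x(f'-\varphi_j')\ge9\varepsilon\}$.

Once $K_j$ is empty, further functionals may be chosen arbitrarily, since the error does not increase.

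**Lemma 4.1.** *If $m>4\ln W(K_0/\varepsilon)$, then every realization of the BGA satisfies $\|f-G_m\|\le11\varepsilon$.*

**Proof.** By (1.1), $x_j(f'-\varphi_j')\le3\varepsilon$. Put $u:=(f'-\varphi_j')/2$. Then $|u|\le1$, and
$$\langle u,\ x/\varepsilon-c(K_{j-1}/\varepsilon)\rangle\ge3,\qquad x\in K_j.$$
As long as $K_j\ne\emptyset$, Lemma 2.1 gives
$$1\le W(K_j/\varepsilon)\le(3/4)^jW(K_0/\varepsilon).$$
Hence $K_j=\emptyset$ for some $j\le m$.

If the distance from $f'$ to $\operatorname{conv}\{\varphi_1',\dots,\varphi_j'\}$ were at least $9\varepsilon$, the Hahn–Banach theorem would provide an element of $K_j$. So this distance is less than $9\varepsilon$. Returning to $f$ and the $\varphi_i$ costs at most $2\varepsilon$. ∎

**Proof of Theorem 1.1.** Let $\varepsilon=\omega(n)$. Corollary 3.1 provides a finite $\varepsilon$-net $\mathcal S\subset\mathcal D$, and $\beta_k(\mathcal S)\le\omega(k)$ for all $k$. Run the BGA with the Euclidean norm from Theorem 3.1. By Lemma 4.1 the error is at most $11\omega(n)$ whenever $m\ge C_2n$.

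For $m\ge C_2$ take $n=[m/C_2]$ and use (1.3). For $m<C_2$ the trivial estimate $\|f-G_m\|\le2\beta_1(\mathcal D)\le C\omega(m)$ suffices. ∎

**Remark 4.1.** The number $m$ need not be known in advance. One can run the BGA for $n=1,2,4,\dots$ in turn and keep all selected elements.

**Remark 4.2.** Let $\mathcal D$ be symmetric and $0<t\le1$. The selection step $F(\varphi)\ge t\sup_{g\in\mathcal D}F(g)$ of the WCGA implies (1.1) for the target $tf$. Running the BGA for $tf$, we therefore get the error $Ct^{-1}\omega(m)$ for $f$ with that selection step and the approximant $G_m/t$.

**Remark 4.3.** The argument also applies to convex minimization. Let $\mathcal D$ satisfy the assumptions of Theorem 1.1. Let $Q$ be convex on $B_{X^*}$, and suppose that at each query point $F_j$ we are given a subgradient $g_j\in\mathcal D$. In step (3) put
$$K_j:=\{x\in K_{j-1}:(x_j-x)(g_j')\ge3\varepsilon\}.$$
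These sets become empty within the same number of steps. So the restriction to $E$ of any $F\in B_{X^*}$ is discarded at some step $j$, and then
$$Q(F_j)-Q(F)\le(F_j-F)(g_j)\le5\varepsilon.$$
Thus $\min_{j\le m}Q(F_j)-\inf Q\le C\omega(m)$, with no dependence on the dimension.

We give an application to numerical integration.

**Corollary 4.1.** *Let $\Omega$ be a compact metric space and let $\mathbf F\subset C(\Omega)$ be compact, convex and symmetric. Suppose that the entropy numbers of $\mathbf F$ in $C(\Omega)$ do not exceed a fast majorant $\omega$. Then, for every Borel probability measure $\mu$, the BGA gives a cubature formula with $m$ knots, nonnegative weights of sum $1$, and error at most $C\omega(m)$ on $\mathbf F$. At step $j$ it produces a function $u_j\in\mathbf F$ and accepts any knot $\xi^j$ with*
$$u_j(\xi^j)\ge\int u_j\,d\mu-\varepsilon,\qquad \varepsilon\asymp\omega(m).$$

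**Proof.** Let $\mathcal D\subset C(\mathbf F)$ consist of the maps $u\mapsto u(\xi)$, $\xi\in\Omega$, and let $X$ be its closed span. By equicontinuity, the map $u\mapsto\int u\,d\mu$ belongs to $\mathcal A_1(\mathcal D)$. By the bipolar theorem, $B_{X^*}$ is identified with $\mathbf F$.

If $0<\beta<\beta_n(\mathcal D)$, then on some $n$ points the members of $\mathbf F$ take all values from $\{-\beta,0,\beta\}^n$. Since $3^n>2^n$, we get $\beta_n(\mathcal D)\le2\omega(n)$. Now apply Theorem 1.1. ∎

## 5. Slow Rates and Approximation in the Uniform Norm

In this section the Euclidean norm is replaced by random quantizations of functionals on several scales. They are used only to define a potential, and the rule remains deterministic.

Let $\varepsilon>0$ and let $J\ge0$ be an integer with $2^J\varepsilon\ge\operatorname{diam}\mathcal D$. Suppose that for $0\le j\le J$ we have finite sets $Y_j\subset X^*$ and probability measures $P_j^F$ on $Y_j$, indexed by $F\in B_{X^*}$, such that
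$$P_j^F\{y:|y(h)-F(h)|>2^j\varepsilon\}\le4^{-j-1}\quad\text{for all }h\in\mathcal A_1(\mathcal D)-\mathcal D. \tag{5.1}$$

**Theorem 5.1.** *Under assumption (5.1) there is a rule with tolerance $\varepsilon$ for which $\|f-G_m\|\le35\varepsilon$ whenever*
$$m>\sum_{j=0}^J2^j\ln|Y_j|.$$

**Proof.** We may assume that $2^J\ge35$, since otherwise one step suffices.

For a finitely supported probability measure $\pi$ on $B_{X^*}$ put $P_j^\pi:=\int P_j^F\,d\pi(F)$. With $H$ denoting the Shannon entropy, define
$$\mathcal I(\pi):=\sum_{j=0}^J2^j\Big(H(P_j^\pi)-\int H(P_j^F)\,d\pi(F)\Big).$$
Multiscale sums of this kind are familiar from the theory of majorizing measures. For nonempty $L\subset B_{X^*}$ let $\Phi(L)$ be the supremum of $\mathcal I(\pi)$ over $\pi$ supported in $L$. Then
$$0\le\Phi(L)\le\sum_j2^j\ln|Y_j|.$$

The rule is as follows. Put $L_0:=B_{X^*}$. At step $i$ choose $\pi$ on $L_{i-1}$ with $\mathcal I(\pi)\ge\Phi(L_{i-1})-1/2$, and let $F_i$ be the mean of $\pi$. After $\varphi_i$ is selected, put
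$$h:=f-\varphi_i,\qquad L_i:=\{F\in L_{i-1}:F(h)\ge35\varepsilon\}.$$
We will show that $\Phi(L_i)\le\Phi(L_{i-1})-1$ if $L_i\ne\emptyset$. Then some $L_i$ with $i\le m$ is empty, and the Hahn–Banach theorem completes the proof as in Lemma 4.1.

Let $\pi'$ be supported in $L_i$. Write $P_j:=P_j^\pi$, $Q_j:=P_j^{\pi'}$ and $R_j:=(P_j+Q_j)/2$. With $\mathrm{KL}$ denoting relative entropy,
$$2H(R_j)-H(P_j)-H(Q_j)=\mathrm{KL}(P_j\|R_j)+\mathrm{KL}(Q_j\|R_j).$$
The measure $(\pi+\pi')/2$ is supported in $L_{i-1}$. Therefore
$$2\Phi(L_{i-1})\ge\mathcal I(\pi)+\mathcal I(\pi')+\sum_j2^j\,\mathrm{KL}(Q_j\|R_j). \tag{5.2}$$

Let $A_j:=\{y\in Y_j:y(h)<(35-2^j)\varepsilon\}$. Apply the inequality $\mathrm{KL}(Q\|R)\ge\int\psi\,dQ-\ln\int e^\psi dR$ with $\psi=-\chi_{A_j}$. This gives
$$\mathrm{KL}(Q_j\|R_j)\ge(1-e^{-1})R_j(A_j)-Q_j(A_j)\ge\tfrac14P_j(A_j)-Q_j(A_j).$$
Put $Z(F):=(35-F(h)/\varepsilon)_+$. By (5.1),
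$$Q_j(A_j)\le4^{-j-1},\qquad P_j(A_j)\ge\tfrac12\,\pi\{Z>2^{j+1}\}.$$
Condition (1.1) gives $\int Z\,d\pi\ge34$. Also $Z\le35+2^J\le2^{J+1}$. Hence
$$34\le\int Z\,d\pi\le2+\sum_{j=0}^J2^{j+1}\pi\{Z>2^{j+1}\}.$$
Combining these estimates, we obtain
$$\sum_j2^j\,\mathrm{KL}(Q_j\|R_j)\ge\frac{16}8-\frac12=\frac32.$$
Now (5.2) gives $\mathcal I(\pi')\le\Phi(L_{i-1})-1$, as required. ∎

**Proof of Theorem 1.3.** Let $r<1$. Take for $Y_j$ the centers of an optimal covering of radius $2^{j-1}\varepsilon$, and let $P_j^F$ be the unit mass at a center nearest to $F$. Then (5.1) holds, and
$$\sum_j2^j\ln|Y_j|\le\sum_{j\ge0}2^j(2^{j-1}\varepsilon)^{-1/r}\le C(r)\varepsilon^{-1/r}.$$
It remains to apply Theorem 5.1.

Let $r>1$. If $0<t<\beta<\beta_n(\mathcal D)$, then on some $n$ elements of $\mathcal D$ the functionals from $B_{X^*}$ take all values from $\{-\beta,\beta\}^n$. Hence $N^*(t)\ge2^n$. It follows that $\beta_n(\mathcal D)\le(n\ln2)^{-r}$, and Theorem 1.1 applies. ∎

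**Proof of the upper estimate in Theorem 1.2.** It is enough to treat $\mathcal D=B_\infty^N$, because a rule for this dictionary serves all its subsets.

*Case $m\le N$.* We may assume that $\varepsilon<2$. Let $J$ be the least integer with $2^J\varepsilon\ge2$. Each $F$ in the unit ball $B_1^N$ of $\ell_1^N$ is the mean of a random vector whose values are $0$ and the signed coordinate vectors. Let $P_j^F$ be the law of the average of
$$k_j:=\lceil8(2j+3)4^{-j}\varepsilon^{-2}\rceil$$
independent copies of this vector. For $\|h\|_\infty\le2$, Hoeffding's inequality bounds the left side of (5.1) by $2\exp(-k_j4^j\varepsilon^2/8)\le4^{-j-1}$.

The set $Y_j$ of possible averages satisfies
$$\ln|Y_j|\le\ln\binom{2N+k_j}{k_j}\le k_j\ln\big(e(1+2N/k_j)\big).$$
The right side increases with $k_j$. Since $2^j\varepsilon<4$, we have $k_j\le C3^{-j}\varepsilon^{-2}$. Consequently,
$$\sum_j2^j\ln|Y_j|\le C\varepsilon^{-2}\ln(2+N\varepsilon^2)\sum_{j\ge0}(j+1)(2/3)^j.$$
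This is less than $m$ for $\varepsilon=C_3m^{-1/2}(\ln(1+N/m))^{1/2}$, with a large absolute constant $C_3$. Theorem 5.1 gives the claim.

*Case $N<m\le7N$.* This follows from the case $m=N$ by monotonicity.

*Case $m>7N$.* We use the BGA with a net containing the vertices of the cube and with the norm $|g|=N^{-1/2}\|g\|_2$. Put
$$t:=\tfrac14e^{m/(5N)}\ge1,\qquad \varepsilon:=N^{-1/2}/t.$$
The set $K_0/\varepsilon$ is isometric to $tNB_1^N\subset\ell_2^N$. The distance $d$ from $z$ to the latter set satisfies $d\sqrt N\ge\|z\|_1-tN$. Therefore
$$\frac{d^2}2\ge\frac{d\sqrt N}t-\frac N{2t^2}\ge\frac{\|z\|_1}t-\frac{3N}2.$$
Integration gives $W(K_0/\varepsilon)\le(4t)^N=e^{m/5}$. By Lemma 4.1,
$$\|f-G_m\|\le44N^{-1/2}e^{-m/(5N)}\le CN^{1/2}/m.$$
For $m>N$ the last expression has the required order. ∎

## 6. The Lower Estimates

**Proof of (1.2).** Suppose that $g_1,\dots,g_n\in\mathcal D$ satisfy $\|\sum a_ig_i\|\ge\beta\sum|a_i|$ for all $a$.

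Let $n=2m$ and $f=n^{-1}\sum g_i$. For every $F$, one of the $g_i$ satisfies $F(g_i-f)\ge0$. So all selections can be made among the $g_i$. After $m$ steps at least $m$ of them are unused, and every linear combination of the selected elements is at distance at least $\beta/2$ from $f$. This proves the first inequality.

By comparison of volumes, $B_1^n$ contains $3^n$ points with mutual $\ell_1$-distances at least $1/3$. The corresponding sums $\sum a_ig_i$ are $\beta/3$-separated. Hence $e_n(\mathcal D)\ge\beta/6$. ∎

**Proof of the lower estimate in Theorem 1.2.** We use the standard fact that, for an absolute integer $C_0$ and every $q$, there is a $C_0q\times q$ matrix $\Gamma$ with entries $\pm1$ such that
$$(C_0q)^{-1}\|\Gamma a\|_1\ge c\|a\|_2,\qquad a\in\mathbb R^q.$$
A random sign matrix has this property, by Khintchine's inequality, concentration and a net argument.

Let $b$ be a positive integer with $C_0q2^b\le N$. Index $C_0q2^b$ of the coordinates by pairs $(s,\sigma)$, where $s\le C_0q$ and $\sigma\in\{-1,1\}^b$. For $i\le q$ and $l\le b$ put $g_{il}(s,\sigma):=\Gamma_{si}\sigma_l$, and let the other coordinates be zero. Writing $a_l=(a_{il})_i$, we have
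$$\Big\|\sum_{i,l}a_{il}g_{il}\Big\|_\infty=\max_s\sum_l|(\Gamma a_l)_s|\ge c\sum_l\|a_l\|_2\ge cq^{-1/2}\sum_{i,l}|a_{il}|.$$
Thus $\beta_{qb}(B_\infty^N)\ge cq^{-1/2}$. For $N\ge4C_0m$ take
$$b=[\log_2(N/(2C_0m))],\qquad q=\lceil2m/b\rceil.$$
Then $qb\ge2m$ and $b\asymp\ln(1+N/m)$. The sequence $\beta_n$ is nonincreasing, so (1.2) gives the lower estimate. The matching upper estimate follows from Section 5 and the trivial bound $\gamma_m\le2$. ∎

We conclude by showing that the condition $r>1$ and the use of the dictionary by the rule are both needed in Theorem 1.1.

**Proposition 6.1.** *Let $X=L_\infty[0,1]$.*

(a) *The dictionary $\mathcal D=\{\chi_{[0,t]},\ \chi_{(t,1]}:0<t<1\}$ satisfies $\beta_n(\mathcal D)\le2/n$ and $\gamma_m(\mathcal D)\ge1/2$ for all $n$ and $m$.*

(b) *Let $r>1$ and $m\ge1$. For every rule that does not depend on the dictionary there are a finite dictionary $\mathcal D'$ with $\beta_n(\mathcal D')\le2^rn^{-r}$ for all $n$, an element $f\in\mathcal A_1(\mathcal D')$, and a realization such that $\|f-G_m\|\ge m^{1-r}/2$.*

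*Both lower estimates remain valid if $G_m$ is any linear combination of the selected elements.*

**Proof.** (a) Among any $n$ elements of $\mathcal D$, at least $n/2$ are of the same one of the two types. Order these by $t$ and add them with alternating signs. The sum has norm at most $1$, so $\beta_n\le2/n$.

Let $f\equiv1/2$ and $I_0:=[0,1]$. At step $j$ let $t$ be the midpoint of $I_{j-1}$. Since $f=(\chi_{[0,t]}+\chi_{(t,1]})/2$, one of these two functions satisfies (1.1) with $\varepsilon=0$. Take it as $\varphi_j$, and let $I_j$ be the half of $I_{j-1}$ on which it vanishes. Every linear combination of $\varphi_1,\dots,\varphi_m$ vanishes almost everywhere on $I_m$. Its distance from $f$ is therefore at least $1/2$.

(b) Multiply all functions in (a), including $f$, by $m^{1-r}$, and carry out the same $m$ steps. Let $\mathcal D'$ consist of the $m$ pairs of functions that were considered. The rule does not depend on the dictionary, so this run is a realization for $\mathcal D'$. Its error is at least $m^{1-r}/2$.

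For $n\le2m$ we have $\beta_n(\mathcal D')\le2m^{1-r}/n\le2^rn^{-r}$. For $n>2m$ we have $\beta_n(\mathcal D')=0$. ∎
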